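# Decentralized Min-Max Optimization without Concavity: Black-Box Separations from CLS and UEOPL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the distributed min-max problem in which $n$ agents share the minimization variable and keep private maximization variables, with no convexity or concavity. We consider $L$-smooth objectives on compact convex sets, dual diameter $D$, inverse-polynomial accuracy $\varepsilon$, and $n\ge 25L^2D^2/\varepsilon^2$ agents. For a single agent, finding a first-order equilibrium is PPAD-complete. We show that with this many agents, under deterministic many-one black-box reductions, the problem lies strictly inside CLS, the class that captures high-accuracy smooth minimization. It reduces to the CLS-complete problem End-of-Potential-Line, while every reduction in the opposite direction has exponential cost. Every reduction from it to Unique-End-of-Potential-Line also has exponential cost. In this model, it is therefore complete for none of PPAD, PLS, CLS and UEOPL, and it separates the last two classes. For every fixed $c>0$, the problem remains PPAD-hard with $(LD/\varepsilon)^{2-c}$ agents.

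## 1 Introduction

Min-max problems underlie adversarial training, distributionally robust learning and generative adversarial networks (GANs). You, Huang and Pu [1] study the distributed formulation

$$
\min_{x\in\mathcal X}\ \max_{y_1\in\mathcal Y_1,\dots,y_n\in\mathcal Y_n}\ F(x,\mathbf y):=\frac1n\sum_{i=1}^n f_i(x,y_i), \tag{1.1}
$$

with $\mathcal X=\mathbb R^d$. The agents must agree on $x$, but $y_i$ belongs to agent $i$ alone. Their examples are a GAN with one discriminator per agent and the Wasserstein robustness model [2], in which $y_i$ perturbs local data. They prove polynomial rates for gradient tracking when each $f_i$ is strongly concave in $y_i$.

Neural discriminators do not give concave objectives, and the robustness model is guaranteed to be concave only when its penalty is large. We therefore ask how hard Problem (1.1) is without concavity. The goal is a first-order equilibrium, that is, an approximate fixed point of projected gradient descent ascent.

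For $n=1$, this task is as hard as finding a Brouwer fixed point [6]. We show that many private maximizers change the answer. Once $\varepsilon\ge 5LD/\sqrt n$, the problem at inverse-polynomial accuracy cannot even encode high-accuracy minimization in a black-box way. It nevertheless requires exponentially many queries, and it cannot be rewritten as the search for the end of a unique improving path.

### 1.1 Related Works

Under strong concavity, polynomial rates are known in the centralized setting [3] and for Problem (1.1) over networks [1, 4]. Without concavity, Daskalakis, Skoulakis and Zampetakis [5] proved PPAD-completeness for coupled constraints. Bernasconi and Castiglioni [6] proved PPAD-hardness for product constraints. Subsequent works gave an exponential query lower bound [7] and hardness for quadratics [8], both at inverse-polynomial accuracy. These results concern one maximizer.

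The closest work on many maximizers is that of Hollender, Maystre and Nagarajan [9] on polymatrix games with independent adversaries. Their objective is linear in each adversary's strategy. The problem is tractable at inverse-polynomial accuracy and CLS-complete at inverse-exponential accuracy. In general large games, independent sampling turns mixed equilibria into approximate pure ones [10], but PPAD-hardness persists [11].

The class CLS equals PPAD $\cap$ PLS, and finding a high-accuracy KKT point of a smooth function is complete for it [12]. So is End-of-Potential-Line [13]. The subclass UEOPL was introduced in [14] for problems with a unique improving path. Our model of reductions is that of [15], and query lower bounds for CLS go back to [16].

Several tools are adapted from other work. Resampling an oracle conditionally on common information comes from black-box cryptography [17, 18]. Smooth chains with hidden directions come from [19]. Our algorithm combines the forward-backward envelope [20] with a lexicographic argument in the spirit of [21].

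### 1.2 Main Contribution

We obtain three results, all under Assumptions 2.1–2.3 and for the reductions of Section 2.2.

First, Problem (1.1) is not CLS-hard, and hence neither PPAD-hard nor PLS-hard (Theorem 4.1). The proof lets each agent optimize against its own independent continuation of the input. We then combine these continuations into one input on which the agents are in equilibrium but reveal no solution.

Second, the problem is not in UEOPL, even when the agents are identical (Theorem 4.2). The proof embeds two chains of length at least $2^T$ into a smooth game whose values span only $O(T)$.

Third, a backtracking descent ascent method places the problem in CLS (Theorem 4.3). Table 1 compares these results with earlier ones.

| Setting | Complexity at inverse-polynomial accuracy |
|---|---|
| Strongly concave private maximizers [1] | Polynomial |
| Independent polymatrix adversaries [9] | Polynomial |
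| One nonconcave maximizer [5, 6, 8] | PPAD-complete |
| $n\ge25L^2D^2/\varepsilon^2$ nonconcave private maximizers (this work, black-box) | In CLS, not CLS-hard, not in UEOPL |

*Table 1. Complexity of finding first-order solutions.*

### 1.3 Notation

Norms are Euclidean, $[W]=\{1,\dots,W\}$, and $\operatorname{Proj}$ denotes projection. A *profile* is a tuple $\mathbf y=(y_1,\dots,y_n)$. The symbol $\operatorname{avg}$ denotes a uniform average.

### 1.4 Organization

Section 2 gives the assumptions, the reduction model and the algorithm. Section 3 states the preliminary lemmas. Section 4 proves the main results, and Section 5 concludes. Deferred proofs are in the appendix.

## 2 Setup and Algorithm

### 2.1 Assumptions

We keep the smoothness and dual diameter assumptions of [1] and drop concavity. As in [5–8], the primal domain is compact.

**Assumption 2.1.** The sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Y_i\subset\mathbb R^{d_i}$ are convex and compact, and each $\mathcal Y_i$ has diameter at most $D$.

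**Assumption 2.2.** On $\mathcal X\times\mathcal Y_i$ we have $0\le f_i\le\Delta$, $\|\nabla f_i\|\le G$, and

$$
\|\nabla f_i(x,y)-\nabla f_i(x',y')\|\le L(\|x-x'\|+\|y-y'\|).
$$

**Assumption 2.3.** The number of agents satisfies $n\ge25L^2D^2/\varepsilon^2$.

Define the residuals

$$
\mathcal R(x,g)=L\|x-\operatorname{Proj}_{\mathcal X}(x-g/L)\|,\qquad
\mathcal R_i(x,y)=L\|y-\operatorname{Proj}_{\mathcal Y_i}(y+\nabla_yf_i(x,y)/L)\|.
$$

A feasible pair $(x,\mathbf y)$ is an *$\varepsilon$-equilibrium* if

$$
\mathcal R(x,\nabla_xF(x,\mathbf y))\le\varepsilon
\quad\text{and}\quad
\operatorname{avg}_i\mathcal R_i(x,y_i)^2\le\varepsilon^2 .
$$

We write PMM (private min-max) for the problem of finding one under Assumptions 2.1–2.3. The sets and parameters are known. A query returns the value and gradient of one $f_i$ at a feasible point. The *size* of an instance is $\max\{n,L\Delta/\varepsilon^2,G/\varepsilon\}$, so polynomial size means inverse-polynomial accuracy.

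Replacing $f_i$ by $(L/\varepsilon^2)f_i(\varepsilon\,\cdot/L)$ and rescaling the sets gives $L=\varepsilon=1$. We use this normalization unless $L$ and $\varepsilon$ appear explicitly. The map $\mathcal R(x,\cdot)$ is $1$-Lipschitz. For $u=\operatorname{Proj}_{\mathcal X}(x-g)-x$ and $y^+=\operatorname{Proj}_{\mathcal Y_i}(y+\nabla_yf_i(x,y))$, we have the standard inequalities

$$
\langle g,u\rangle\le-\|u\|^2,\qquad f_i(x,y^+)\ge f_i(x,y)+\tfrac12\mathcal R_i(x,y)^2. \tag{2.1}
$$

### 2.2 Black-Box Reductions

An instance of End-of-Potential-Line (EOPL) of size $m$ assigns to each node $z\in\{0,1\}^m$ a successor, a predecessor and a potential $V(z)\in\{0,\dots,2^m-1\}$, with $V(0^m)=0$. A query returns these three items. There is an edge $z\to z'$ if $z'$ is the successor of $z$, $z$ is the predecessor of $z'$, and $V(z')>V(z)$. The node $0^m$ is a solution if it has no outgoing edge. Any other node is a solution if it meets exactly one edge.

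A node $z$ *covers* an integer $p$ if it has an edge $z\to z'$ with $V(z)\le p<V(z')$. The problem Unique-EOPL also accepts, as a solution, two distinct nodes that cover the same integer.

**Definition 2.1.** A *reduction of cost $q$* maps each instance $I$ of one problem to an instance $I'$ of another, of size at most $q$, so that:

1. each query to $I'$ is answered deterministically with at most $q$ queries to $I$;
2. a deterministic *decoder* turns any solution of $I'$ into a solution of $I$ with at most $q$ queries to $I$.

Computation is free. When the target is PMM, the sets and parameters are fixed in advance, the dimensions are unrestricted, and $I'$ must satisfy Assumptions 2.1–2.3. On inconsistent answers or invalid inputs, procedures stop within their query budget and return a default value.

In this model, CLS and UEOPL consist of the problems with polynomial-cost reductions to EOPL and Unique-EOPL, respectively.

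### 2.3 Algorithm

For $z\in\mathcal X$ and a profile $\mathbf y$, let

$$
Q(w;z,\mathbf y)=F(z,\mathbf y)+\langle\nabla_xF(z,\mathbf y),w-z\rangle+\tfrac32\|w-z\|^2 .
$$

Let $M(z,\mathbf y)$ be its minimum over $\mathcal X$, let $z^+$ be the minimizer, and put $\sigma=\|z^+-z\|$. Smoothness gives $0\le M\le\Delta$.

The algorithm keeps a stack $(z_0,\mathbf y_0),\dots,(z_k,\mathbf y_k)$, with associated quantities $M_j,z_j^+,\sigma_j$. When a profile found later is strong enough, some agents adopt it at the preceding point. The routine Merge, given by Lemma 3.1, selects those agents.

Fix a $1/(100G)$-net of each $\mathcal Y_i$ with at most $(1+200GD)^{d_i}$ points. All profiles lie in these nets.

> **Algorithm 1 (Backtracking Descent Ascent).** Start from a single entry $(x^0,\mathbf y^0)$ and repeat the following, where $(z,\mathbf y)$ is the top entry.
>
> 1. If $\sigma>1/5$, push $(z^+,\mathbf y)$.
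> 2. Otherwise, let $\hat y_i$ be the projected ascent step from $y_i$ at $z^+$, rounded to the net. If some $i$ has $f_i(z^+,\hat y_i)>f_i(z^+,y_i)+1/10$, replace $y_i$ by $\hat y_i$ for the first such $i$. If none does, output $(z^+,\mathbf y)$ and stop.
> 3. While the top index satisfies $k\ge1$ and $M_k\ge M_{k-1}-\sigma_{k-1}^2/2$, replace $\mathbf y_{k-1}$ by $\operatorname{Merge}(z_{k-1},\mathbf y_{k-1},\mathbf y_k)$ and delete entry $k$.

## 3 Preliminary Analysis

The first lemma shows how the number of agents substitutes for concavity.

**Lemma 3.1.** Let Assumptions 2.1–2.3 hold. Suppose that $(z,\mathbf y)$ has $\sigma>1/5$ and that $M(z^+,\mathbf y')\ge M(z,\mathbf y)-\sigma^2/2$. With $2n$ queries, one can find a profile $\mathbf y''=\operatorname{Merge}(z,\mathbf y,\mathbf y')$ such that $y_i''\in\{y_i,y_i'\}$ for all $i$ and

$$
M(z,\mathbf y'')\ge M(z,\mathbf y)+10^{-3}.
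$$

*Proof.* See Appendix A.1. ∎

Call a stack *admissible* if $z_0=x^0$ and, for every $j<k$, we have $z_{j+1}=z_j^+$, $\sigma_j>1/5$ and $M_{j+1}<M_j-\sigma_j^2/2$. Such a stack has $k\le50\Delta$.

**Lemma 3.2.** Let Assumptions 2.1–2.3 hold. From an admissible stack, an iteration of Algorithm 1 either outputs an equilibrium or produces an admissible stack. In the second case, either the sequence $(M_0,\dots,M_k)$ is extended, or its first changed entry increases by at least $1/(1000n)$. The algorithm stops within $n2^{O(1+\Delta)}$ iterations.

*Proof.* See Appendix A.2. ∎

Both separations use random chains. A *chain* is a sequence $\omega=(\omega_0,\dots,\omega_N)$ with $\omega_0=1$ and entries in $[W]$. We call the index $l$ a *row*. Define

$$
\mathcal O_\omega(l,j)=
\begin{cases}(\omega_0,\dots,\omega_{\min\{l+1,N\}})&\text{if }j=\omega_l,\\ \bot&\text{otherwise.}\end{cases}
$$

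For two chains, $\mathcal O_{\omega,\omega'}(l,j)$ equals $\mathcal O_\omega(l,j)$ if $j=\omega_l$, and $\mathcal O_{\omega'}(l,j)$ otherwise. The *two-chain problem* is to find $\omega_N$ or $\omega'_N$ using this oracle. For uniformly random $\omega$, let $\mathcal F_t$ be the $\sigma$-algebra generated by $\omega_0,\dots,\omega_t$.

**Lemma 3.3.** Let a procedure start from $\mathcal F_t$-measurable data and make $q$ queries to $\mathcal O_\omega$. Call its $k$-th query *lucky* if it equals $(l,\omega_l)$ for some $l\ge t+k$. A lucky query occurs with probability at most $q/W$. Outside this event, the run agrees with an $\mathcal F_{t+q}$-measurable run, called its *simulation*. The bound becomes $2q/W$ for two chains whose entries beyond row $t$ are drawn uniformly and independently of the data and the earlier rows.

*Proof.* The simulation answers its $k$-th query by $\bot$ if the row is at least $t+k$, and truthfully otherwise. Its $k$-th query is then $\mathcal F_{t+k-1}$-measurable, so it is lucky with probability at most $1/W$ per chain. The two runs make the same queries up to and including the first lucky one. ∎

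The next lemma embeds the two-chain problem into Problem (1.1).

**Lemma 3.4.** There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $T\ge1$ and $W=N=3\cdot2^{T+1}-4$. There are products of balls $\mathcal X,\mathcal Y$, of dimension at most $CT^2$ and diameter at most $C\sqrt T$, and for each pair of chains a function $f$ on $\mathcal X\times\mathcal Y$, such that:

1. Assumption 2.2 holds with $L=C$, $\Delta=CT$ and $G=C\sqrt T$;
2. $f$ and $\nabla f$ can be evaluated with $CT$ queries to $\mathcal O_{\omega,\omega'}$;
3. for any $n$, every $\varepsilon_0$-equilibrium with $f_1=\dots=f_n=f$ yields $\omega_N$ or $\omega_N'$ after at most $C$ further queries.

*Proof.* See Appendix A.3. ∎

Finally, the possibility of a second chain rules out an efficient reduction to a unique path.

**Lemma 3.5.** For $W=N$, every reduction from the two-chain problem to Unique-EOPL has cost $\Omega(N^{1/4})$.

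*Proof.* See Appendix A.4. ∎

## 4 Main Results

**Theorem 4.1.** Every reduction from EOPL of size $m$ to PMM, that is, to Problem (1.1) under Assumptions 2.1–2.3, has cost $\Omega(2^{m/8})$.

*Proof.* Let $q$ be the cost. After normalization, $n,\Delta,G\le q$ and $D^2/n\le1/25$. Set

$$
\xi=10^{-2},\quad K=10^4q,\quad \Lambda=10^3q^2,\quad t^*=K\Lambda+Kq,\quad N=t^*+q+1,\quad W=10^{12}q^5 .
$$

Since $(N+1)W\le10^{20}q^8$, it suffices to derive a contradiction from $(N+1)W\le2^m$.

Identify $\{0,\dots,N\}\times[W]$ with a set of nodes, with $(0,1)=0^m$ and potential equal to the row. A chain $\omega$ defines an instance $I_\omega$ with the single line $(0,\omega_0)\to\dots\to(N,\omega_N)$. All other nodes point to themselves. One query to $\mathcal O_\omega$ answers one query to $I_\omega$, so Lemma 3.3 applies. Let $\omega$ be uniform, and let $f_i^\omega$ be the functions produced from $I_\omega$.

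**Step 1: a game with limited information.** Let $\mathcal T=\{K\Lambda+kq:0\le k<K\}$. A *strategy* $Y$ specifies, for each $i$ and $t\in\mathcal T$, an $\mathcal F_t$-measurable point $Y_{i,t}\in\mathcal Y_i$. For an $\mathcal X$-valued random variable $X$, define

$$
J(X,Y)=\operatorname{avg}_{i,t}\mathbb E f_i^\omega(X,Y_{i,t}),\qquad
J_s=\min_{X\ \mathcal F_s\text{-measurable}}\ \max_YJ(X,Y).
$$

The probability space is finite and the sets are compact, so the extrema are attained. The values $J_s$ are nonincreasing and lie in $[0,\Delta]$. Hence some $s\in\{0,\Lambda,\dots,(K-1)\Lambda\}$ satisfies $J_s-J_{s+\Lambda}\le\Delta/K\le\xi^2$. Fix this $s$ and a minimizer $X$ for $J_s$.

Put $g_Y=\operatorname{avg}_{i,t}\nabla_xf_i^\omega(X,Y_{i,t})$. Let $\mathcal U$ be the compact convex set of $\mathcal F_{s+\Lambda}$-measurable $U$ with $X+U\in\mathcal X$ and $\|U\|\le\xi$. By smoothness, every $U\in\mathcal U$ satisfies

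$$
\max_Y\big[J(X,Y)+\mathbb E\langle g_Y,U\rangle\big]\ge J_{s+\Lambda}-\tfrac12\xi^2\ge J_s-\tfrac32\xi^2 .
$$

The pairs $(J(X,Y),g_Y)$ form a compact subset of a finite-dimensional space. The minimax theorem, applied to its convex hull, gives a finitely supported distribution $\mu$ on strategies such that the $\mu$-average of the bracket is at least $J_s-\frac32\xi^2$ for every $U\in\mathcal U$. Since $0\in\mathcal U$ and $J(X,Y)\le J_s$, we obtain

$$
\mathbb E_\mu J(X,Y)\ge J_s-\tfrac32\xi^2,\qquad
\mathbb E_\mu\mathbb E\langle g_Y,U\rangle\ge-\tfrac32\xi^2\quad\text{for all }U\in\mathcal U. \tag{4.1}
$$

Let each agent independently draw $Y\sim\mu$ and a uniform $t\in\mathcal T$, and play $y_i=Y_{i,t}(\omega)$. Write $g_i=\nabla_xf_i^\omega(X,y_i)$.

**Step 2: the maximizers are nearly stationary.** Let $b_{i,t}$ be the maximum of $\mathbb Ef_i^\omega(X,y)$ over $\mathcal F_t$-measurable $y\in\mathcal Y_i$. Then $\operatorname{avg}_{i,t}b_{i,t}=J_s$, and telescoping gives $\operatorname{avg}_{i,t}b_{i,t+q}\le J_s+\Delta/K$.

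A projected ascent step from $Y_{i,t}$ uses $q$ queries. Its simulation is $\mathcal F_{t+q}$-measurable and is correct except with probability $q/W$. By (2.1),

$$
b_{i,t+q}\ge\mathbb Ef_i^\omega(X,Y_{i,t})+\tfrac12\mathbb E\mathcal R_i(X,Y_{i,t})^2-\Delta q/W .
$$

Averaging and using (4.1) gives

$$
\mathbb E\operatorname{avg}_i\mathcal R_i(X,y_i)^2\le2\Delta/K+3\xi^2+2\Delta q/W\le10^{-3}. \tag{4.2}
$$

**Step 3: a row that is rarely queried.** Evaluating all the gradients $\nabla f_i^\omega(X,y_i)$ takes at most $q^2$ queries. There are at least $\Lambda/2$ integers $s'$ in $[s+q,s+\Lambda]$. For one of them, the expected number of these queries in rows $s'$ and $s'+1$ is at most $4q^2/\Lambda=0.004$. Fix this $s'$.

Let $\bar g=\mathbb E[\operatorname{avg}_ig_i\mid\mathcal F_{s'}]$ and $u=\operatorname{Proj}_{\mathcal X}(X-\bar g)-X$. Take $U=\xi u/\|u\|$ when $\|u\|>1/4$, and $U=0$ otherwise. This $U$ is $\mathcal F_{s'}$-measurable and belongs to $\mathcal U$. In the first case, (2.1) gives $\langle\bar g,U\rangle\le-\xi/4$. Thus (4.1) implies

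$$
\Pr[\mathcal R(X,\bar g)>1/4]\le6\xi=0.06. \tag{4.3}
$$

**Step 4: one continuation for each agent.** Now draw chains $\omega^1,\dots,\omega^n$ that share a uniform prefix through row $s'$ and are independent afterwards. Agent $i$ computes $y_i$, $g_i$ and $\mathcal R_i$ using $\omega^i$. All agents have the same $X$ and $\bar g$. Each agent's marginal distribution is unchanged, so the bounds of Steps 2 and 3 still hold.

Given the prefix, the vectors $g_i$ are independent and their average has mean $\bar g$. To bound their variances, fix $y_i^0\in\mathcal Y_i$. Let $\tilde g_i$ be the simulated value of $\nabla_xf_i^{\omega^i}(X,y_i^0)$, clipped to norm $G$. It is determined by the prefix because $s'\ge s+q$. Except with probability $q/W$, we have $\|g_i-\tilde g_i\|\le D$. Therefore

$$
\mathbb E\|\operatorname{avg}_ig_i-\bar g\|^2\le\frac1{n^2}\sum_i\mathbb E\|g_i-\tilde g_i\|^2\le\frac1{25}+\frac{4q^3}W .
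$$

By Markov's inequality, $\|\operatorname{avg}_ig_i-\bar g\|\le3/4$ except with probability $0.08$. Together with (4.2) and (4.3), this shows that with probability at least $0.85$,

$$
\mathcal R(X,\operatorname{avg}_ig_i)\le1\quad\text{and}\quad\operatorname{avg}_i\mathcal R_i(X,y_i)^2\le1. \tag{4.4}
$$

**Step 5: combining the continuations.** Build an EOPL instance $I^*$ with $n$ lines. The first follows $\omega^1$. For $i\ge2$, line $i$ follows $\omega^i$ after row $s'$ and uses fresh uniform entries in rows $0,\dots,s'$. The lines are disjoint except with probability $n^2(N+1)/W<10^{-4}$.

When they are disjoint, the gradient evaluation of agent $i$ on $I_{\omega^i}$ runs identically on $I^*$ unless one of two things happens:

- It queries row $s'$ or $s'+1$. Over all agents, this has probability at most $0.004$.
- It queries a node of $I^*$ that lies on a line but not on $\omega^i$. Such entries are uniform and independent of its run on $I_{\omega^i}$. Over all agents, this has probability at most $n^2q/W$.

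By (4.4), with probability at least $0.8$ the lines are disjoint and $(X,\mathbf y)$ is an equilibrium of the game produced from $I^*$.

**Step 6: the decoder fails.** The solutions of $I^*$ are the ends in row $N$ and the starts of lines $2,\dots,n$ in row $0$. The pair $(X,\mathbf y)$ is independent of all entries beyond row $t^*$ and of all the fresh entries.

Treat the decoder's output as its $(q+1)$-st query. Before its $k$-th query, regard as hidden the entries in rows at least $t^*+k$ and the fresh entries in rows at most $s'+1-k$. A query that misses the hidden entries reveals only neighboring entries, which are no longer hidden at the next query. As in Lemma 3.3, the decoder hits a hidden entry with probability at most $n(q+1)/W<10^{-3}$.

Since $N=t^*+q+1$ and $s'\ge q$, every solution is still hidden at query $q+1$. The decoder therefore fails on some equilibrium, which is a contradiction. ∎

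**Theorem 4.2.** There is an absolute constant $C'$ such that, for all $T\ge1$ and $n\ge C'T$, there is a family of PMM instances with $n$ identical agents and the following properties. Its dimensions are $O(T^2)$, and $L\Delta/\varepsilon^2$, $G/\varepsilon$ and $L\operatorname{diam}(\mathcal X)/\varepsilon$ are $O(T)$. Every reduction from it to Unique-EOPL has cost $\Omega(2^{T/4}/T)$. Every randomized algorithm that solves each of its instances with probability at least $1/2$ needs $\Omega(2^T/T)$ queries.

*Proof.* Take the family of Lemma 3.4 with $\varepsilon=\varepsilon_0$. Assumption 2.3 holds because $L^2D^2/\varepsilon^2=O(T)$. A reduction of cost $q$ to Unique-EOPL gives one of cost $O(Tq)$ from the two-chain problem. Lemma 3.5 and $N\ge2^T$ give the first bound.

For the second, take $\omega'=\omega$ uniform and count the output as a query. By Lemma 3.3, a procedure with at most $N/4$ chain queries finds $\omega_N$ with probability at most $1/4$. ∎

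**Theorem 4.3.** PMM has a reduction to EOPL whose cost is polynomial in the instance size, the dimensions, and $\log(2+L\operatorname{diam}(\mathcal X)/\varepsilon)$.

*Proof.* A problem with polynomial-cost reductions to both local search (PLS) and End-of-Line (PPAD) has one to EOPL; this is the black-box form of the collapse in [13].

Equilibria are approximate fixed points of the projected descent ascent map, a Lipschitz self-map of a compact convex set. Compose it with the projection onto that set, defined on an enclosing cube. The standard reduction from approximate Brouwer fixed points to End-of-Line [22] then applies.

For local search, encode a stack by its list of at most $50\Delta+1$ profiles. This takes polynomially many bits, and the points $z_j$ can be recomputed by queries. Give an admissible stack the potential whose digits, in base $\lceil1000n\Delta\rceil+2$, are $1+\lfloor1000nM_j\rfloor$, most significant first and padded on the right with zeros. Its neighbor is the result of one iteration of Algorithm 1, or itself if the algorithm stops. Every other string has potential zero and points to the initial stack. By Lemma 3.2, every local maximum yields an equilibrium. ∎

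**Corollary 4.4.** Under the reductions of Definition 2.1, PMM with polynomially bounded size, dimensions and normalized diameter is in CLS, is not hard for CLS, PPAD or PLS, and is not in UEOPL. Moreover, every reduction from EOPL of size $m$ to Unique-EOPL has cost $2^{m^{\Omega(1)}}$.

*Proof.* The first statement combines Theorems 4.1–4.3. For the second, apply Theorem 4.3 to the family of Theorem 4.2 with $n=O(T)$, and compose the reductions. ∎

**Remark 4.1 (the number of agents).** The exponent in Assumption 2.3 marks the end of PPAD-hardness. Take a PPAD-hard instance $f$ with one maximizer and inverse-polynomial accuracy $\varepsilon_1$ [6, 8]. Set $x=(x_1,\dots,x_n)$, $f_i(x,y_i)=f(x_i,y_i)$ and $\varepsilon=\varepsilon_1/\sqrt{n+1}$. Since $\mathcal R(x_i,g/n)\ge\mathcal R(x_i,g)/n$, at an $\varepsilon$-equilibrium the squared primal and dual residuals of the $n$ copies sum to at most $n\varepsilon_1^2$. Some copy is thus an $\varepsilon_1$-equilibrium of $f$. For each fixed $c>0$, a polynomially large $n$ satisfies $n\ge(LD/\varepsilon)^{2-c}$.

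**Remark 4.2 (the network).** Theorems 4.1 and 4.2 allow centralized access to all agents. Algorithm 1 needs only exact averages and sequential passes through the agents. It can therefore run on any connected graph without transmitting any $y_i$.

## 5 Conclusion

Many private maximizers change the complexity of smooth nonconvex-nonconcave min-max optimization. At inverse-polynomial accuracy above $5LD/\sqrt n$, the problem lies strictly inside CLS and outside UEOPL in the black-box model. The separations concern compact domains and deterministic many-one reductions that produce valid instances. They do not exclude reductions that inspect the code of their input. Finding a combinatorial problem equivalent to PMM remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

If $\bar Q$ is $3$-strongly convex with minimizer $\bar w$ over $\mathcal X$, and $\lambda$ is affine, then

$$
\min_{\mathcal X}(\bar Q+\lambda)\ge\bar Q(\bar w)+\lambda(\bar w)-\|\nabla\lambda\|^2/6. \tag{A.1}
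$$

Write $M=M(z,\mathbf y)$, and let $\tau=\|w-z^+\|$ for $w\in\mathcal X$. Strong convexity gives $Q(w;z,\mathbf y)\ge M+\frac32\tau^2$. Smoothness gives

$$
Q(w;z,\mathbf y')\ge F(w,\mathbf y')+\|w-z\|^2\ge M(z^+,\mathbf y')-2\tau^2+(\sigma-\tau)^2 .
$$

Hence $\bar Q=\frac45Q(\cdot;z,\mathbf y)+\frac15Q(\cdot;z,\mathbf y')$ satisfies

$$
\bar Q(w)\ge M+\tau^2-\tfrac25\sigma\tau+\tfrac1{10}\sigma^2\ge M+\tfrac3{50}\sigma^2\ge M+0.0024 .
$$

Let $\lambda_i$ be the linearization at $z$ of $(f_i(\cdot,y_i')-f_i(\cdot,y_i))/n$, so $\|\nabla\lambda_i\|\le D/n$. If $b_i\in\{0,1\}$ indicates that agent $i$ adopts $y_i'$, the resulting model is $\bar Q+\sum_i(b_i-\frac15)\lambda_i$. For independent Bernoulli variables $b_i$ with mean $1/5$, the right side of (A.1) has expectation at least

$$
M+0.0024-\frac16\cdot\frac4{25}\cdot\frac{D^2}n\ge M+10^{-3}.
$$

This right side is an explicit quadratic in the $b_i$. Fixing them one at a time without lowering its conditional expectation gives $\mathbf y''$. ∎

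### A.2 Proof of Lemma 3.2

Suppose that step 2 changes agent $i$. Define $\lambda_i$ as above with $y_i'=\hat y_i$. Smoothness gives $\lambda_i(z^+)\ge(1/10-\sigma^2)/n$. By (A.1), the top value $M_k$ increases by at least

$$
\frac1n\Big(\frac1{10}-\frac1{25}-\frac1{150}\Big)\ge\frac1{20n}.
$$

Each merge satisfies the hypotheses of Lemma 3.1, so it raises the value of the entry it changes by at least $10^{-3}$. Entries below the final top are unchanged, and the exit condition of step 3 restores admissibility. This proves the claim about $(M_0,\dots,M_k)$.

If the algorithm stops, (2.1) and the choice of net give $\mathcal R_i^2/2\le1/10+1/100$ for every $i$. The vector $g=\nabla_xF(z,\mathbf y)+3(z^+-z)$ satisfies $\mathcal R(z^+,g)=0$ and lies within $4\sigma\le4/5$ of $\nabla_xF(z^+,\mathbf y)$. The output is therefore an equilibrium.

Finally, consider $\sum_j2^{\lfloor1000M_j\rfloor}$. On an admissible stack the exponents strictly decrease, so the sum is below $2^{1000\Delta+1}$. It never decreases, and it strictly increases in every iteration with a push or a merge. At most $20n\Delta$ other iterations can occur consecutively. ∎

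### A.3 Proof of Lemma 3.4

The minimizer will traverse a binary tree depth first. Entering a node lowers $f$, and a flag raised by the maximizer cancels this gain. The range of $f$ thus depends on the depth of the tree, while the traversal visits all its nodes.

**Symbols.** Nodes are binary strings $a$ of length at most $T$. For nodes of equal depth, $b>a$ refers to lexicographic order. Each node has an *entry* $u_a$, an *exit* $w_a$ and a *flag* $v_a$. List these symbols recursively by

$$
\operatorname{list}(a)=u_a,\ \operatorname{list}(a0),\ \operatorname{list}(a1),\ w_a,\ v_a,
$$

omitting the sublists at leaves. The list of the root $\emptyset$ is $c_0,\dots,c_N$, with $c_0=u_\emptyset$ and $c_{N-1}=w_\emptyset$.

**Constants and blocks.** Let $r=1000$ and $\delta=1/(3(r+3))$. We choose a large constant $R\ge r$, put $\eta=R^{-3/2}$, and then choose $\gamma$ and $\varepsilon_0$ small in terms of $R$. Until $R$ is fixed, $O(\cdot)$ hides constants independent of $R$, while $O_R(\cdot)$ may depend on it. No constant depends on $T$ or $n$.

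Fix unit vectors $e_{l,j}$, for $0\le l\le N$ and $j\in[W]$, whose pairwise inner products have absolute value at most $\gamma$. Random vectors in dimension $O(T/\gamma^2)$ have this property with positive probability. We call $e_{l,j}$ a *codeword* of the symbol $c_l$.

For each depth, $x$ has an entry block in a ball of radius $r$ and an exit block in a ball of radius $R$. The variable $y$ has a flag block in a ball of radius $R$. All balls are centered at the origin. For a codeword $e$, let $z_e$ be its inner product with the block of its symbol. The root entry is an exception: it has no block, and we fix $z_{e_{0,1}}=3$.

Call $e$ *active* if $z_e\ge1/2$. If a block of radius $\rho$ has $k$ active codewords, then $k/2\le\rho\sqrt{k+k^2\gamma}$. For $\gamma\le1/(8R^2)$, this gives $k\le8\rho^2$.

The *valid* codewords of $c_l$ form the set $\mathcal V(c_l)=\{e_{l,\omega_l},e_{l,\omega_l'}\}$. For a valid $e=e_{l,j}$ and $k\le l+1$, let $e[c_k]\in\mathcal V(c_k)$ be the codeword named by the answer $\mathcal O_{\omega,\omega'}(l,j)$.

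**The function.** Let $\alpha$ be a nondecreasing $C^2$ function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\alpha'\le2$. Put

$$
\beta(t)=\alpha(2t),\qquad \psi(t)=\int_t^\infty(1-\alpha(\tau-1))\,d\tau .
$$

Then $0\le\psi(t)\le(3-t)_+$ and $-1\le\psi'\le0$, with $\psi'(t)=-1$ for $t\le2$. Also $t|\psi'(t)|\le3$, $t\alpha'(t)\le4$ and $t\beta'(t)\le4$.

For $\theta\in\{\alpha,\beta\}$, write

$$
\theta_c=\sum_{e\in\mathcal V(c)}\theta(z_e),\qquad
\Pi_\theta(c',c)=\sum_{e\in\mathcal V(c')}\theta(z_e)\,\psi(z_{e[c]}),\qquad
A_a=\prod_{e\in\mathcal V(v_a)}(1-\alpha(z_e)).
$$

For an internal node, define

$$
B_a=\sum_{e\in\mathcal V(u_a)}\alpha(z_e)\Big[1-\delta\psi(z_{e[u_{a0}]})-\delta\Pi_\alpha(v_{a0},u_{a1})\Big],\qquad
E_a=\alpha_{u_a}\big(\Pi_\alpha(v_a,w_a)+\Pi_\alpha(v_{a1},w_a)\big).
$$

The square bracket lies in $[0,1]$ by the choice of $\delta$. For a leaf, put $B_a=\alpha_{u_a}$ and $E_a=\Pi_\alpha(u_a,w_a)$. Finally, let

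$$
K_a=\beta_{u_a}\Big(\Pi_\beta(w_a,v_a)+\sum_{b>a}\Pi_\beta(u_b,v_a)\Big),\qquad
f=\sum_a\big(-A_aB_a+\eta E_a-\eta K_a\big).
$$

Whenever $e[c]$ occurs, $c$ comes at most one position after the symbol of $e$, so $f$ is well defined.

**Claims 1 and 2.** The factors $\alpha(z_e)$ and $\beta(z_e)$ of an inactive codeword vanish near the current point. Each factor $\psi(z_{e[c]})$ is multiplied by such a factor of $e$. Querying the $O_R(T)$ active codewords therefore determines $f$ and $\nabla f$.

Every term of node $a$ vanishes locally unless a codeword of $u_a$ is active. Each depth thus contributes $O(1)$ locally nonzero terms. These involve only that depth and the next, and their values and first two derivatives are $O_R(1)$. Hence $\|\nabla^2f\|=O_R(1)$, $\|\nabla f\|=O_R(\sqrt T)$ and $|f|=O_R(T)$. Adding a fixed constant makes $f$ nonnegative.

**A consequence of stationarity.** Treat the $z_e$ as independent variables. Let $\phi_e=\partial f/\partial z_e$ for flags, and $\phi_e=-\partial f/\partial z_e$ for entries and exits. The improving direction in a block $z$ of radius $\rho$ is $\Gamma=\sum_e\phi_ee$, where $\sum_e|\phi_e|=O_R(1)$.

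If the residual of this block is at most $\zeta$, the projection inequality gives $\langle\Gamma,z'-z\rangle\le O_R(\zeta)$ for all $z'$ in the ball. If $z_e\le2$, the point $z'=(z+e)/(1+3/\rho^2)$ lies in the ball. Using near-orthogonality, we get

$$
\phi_e\le\frac3{\rho^2}\sum_{e'}z_{e'}\phi_{e'}+O_R(\zeta+\gamma), \tag{A.2}
$$

where the sum runs over the block. For blocks of $x$, the same holds with $\phi$ averaged over agents.

Fix an $\varepsilon_0$-equilibrium and put $\zeta=\sqrt{\varepsilon_0}$. Call an agent *good* if its residual is at most $\zeta$. At most an $\varepsilon_0$ fraction of agents are not good. Call a symbol *on* if one of its valid codewords has $z_e>2$, and *off* otherwise. Call a node *present* if a valid codeword of its entry has $z_e\ge1$.

**Flags.** Every contribution to $\phi_e$ for a flag is nonnegative, and $\sum_ez_e\phi_e\le O(1)$ in a flag block. If $v_a$ is off, the term $K_a$ gives

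$$
\sum_{e\in\mathcal V(v_a)}\phi_e\ge\eta\,\beta_{u_a}\Big(\beta_{w_a}+\sum_{b>a}\beta_{u_b}\Big).
$$

For a good agent, (A.2) bounds the left side by $O(R^{-2})+O_R(\zeta+\gamma)<\eta$. This proves:

**(F)** If $a$ is present, and either $w_a$ is on or some $b>a$ is present, then $v_a$ is on and $A_a=0$ for every good agent.

In particular, a good agent has at most one present node with $A_a>0$ at each depth.

**Exits.** Every contribution to $\phi_e$ for an exit is nonnegative, and $\sum_ez_e\phi_e\le O(\eta R)$ in an exit block. Suppose that $u_a$ is on and $w_a$ is off. By (A.2), the agent average of $\sum_{e\in\mathcal V(w_a)}\phi_e$ is at most $\eta/10$. The term $E_a$ contributes at least $\eta$ if $a$ is a leaf, and at least $\eta(\alpha_{v_a}+\alpha_{v_{a1}})$ otherwise. Hence:

**(X)** If $u_a$ is on and $w_a$ is off, then $a$ is internal and $\operatorname{avg}_i(\alpha_{v_a}+\alpha_{v_{a1}})\le1/10$.

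**Entries.** Let $b$ be a child of $a$ and let $e\in\mathcal V(u_b)$. Differentiation gives

$$
\phi_e=h_eA_b\,\alpha'(z_e)+\delta A_a\chi_e|\psi'(z_e)|+O(\eta R)\,\mathbf 1\{z_e\ge1/2\},
$$

where $h_e\in[0,1]$ and $\chi_e\ge0$. The sum $\chi_b=\sum_{e\in\mathcal V(u_b)}\chi_e$ equals $\alpha_{u_a}$ for $b=a0$, and $\alpha_{u_a}\alpha_{v_{a0}}$ for $b=a1$.

For a good agent, (F) shows that the first term is nonzero for at most one node of the block, and the second for the children of at most one parent. Thus

$$
\sum_ez_e\phi_e\le8+18\delta+O(\eta R)\le9 .
$$

The average over all agents is at most $10$. If $u_b$ is off, summing (A.2) over its valid codewords gives

$$
\delta\operatorname{avg}_i(A_a\chi_b)\le60/r^2+O(\eta R)+O_R(\zeta+\gamma)<\delta/2 .
$$

Hence:

**(E)** If $\operatorname{avg}_i(A_a\chi_b)\ge1/2$, then $u_b$ is on.

**Claim 3.** We show by induction from the leaves that $w_a$ is on whenever $u_a$ is on. Suppose that $u_a$ is on and $w_a$ is off. By (X), the node $a$ is internal. Since $A_a\ge1-\alpha_{v_a}$, we also have $\operatorname{avg}_iA_a\ge0.9$.

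By (E), $u_{a0}$ is on. By induction, $w_{a0}$ is on, and by (F), $v_{a0}$ is on for every good agent. Thus $\operatorname{avg}_i(A_a\chi_{a1})\ge0.9-\varepsilon_0$. The same three steps show that $u_{a1}$ and $w_{a1}$ are on, and that $v_{a1}$ is on for every good agent. This contradicts (X).

The root entry is always on, so $w_\emptyset=c_{N-1}$ is on. Querying the at most $8R^2$ active codewords of its block reveals $\omega_N$ or $\omega_N'$. ∎

### A.4 Proof of Lemma 3.5

Suppose that a reduction has cost $q$ with $N\ge10^6q^4$, and let $m\le q$ be the size of its target. Put $t=\lfloor N/2\rfloor$ and $\Lambda=100q^3$, and let $\omega$ be uniform.

Testing whether a node covers $p$ takes at most $2q$ chain queries. The *truncated oracle* agrees with $\mathcal O_\omega$ in rows below $t$ and answers $\bot$ elsewhere. Let $Z_p$ be the first node whose test for $p$ accepts on the truncated oracle without querying $(t,\omega_t)$. Put $Z_p=\bot$ if there is none. This variable is $\mathcal F_t$-measurable.

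**Claim.** If $p$ is $\mathcal F_s$-measurable and $s+\Lambda\le t$, there is an $\mathcal F_{s+\Lambda}$-measurable node $\hat z$ with

$$
\Pr[Z_p\notin\{\bot,\hat z\}]\le1/(5q).
$$

To prove the claim, choose $s'\in[s,s+\Lambda)$ such that the truncated test of $Z_p$ queries row $s'$ with probability at most $2q/\Lambda$. Let $\omega'$ agree with $\omega$ through row $s'$ and be independent afterwards. Let $Z_p'$ be the corresponding node.

Both truncated tests run identically on $\mathcal O_{\omega,\omega'}$, with two exceptions. The test of $Z_p'$ may query row $s'$. Either test may hit an entry of its own chain beyond row $t$, or of the other chain beyond row $s'$. These entries are independent of the truncated test. The exceptions therefore have total probability at most $2q/\Lambda+8q/W$.

Outside these exceptions, if $Z_p$ and $Z_p'$ are distinct nodes, they form a solution of the Unique-EOPL instance produced from $\mathcal O_{\omega,\omega'}$. The pair is determined by rows up to $t$. By Lemma 3.3, the decoder finds a last entry from it with probability at most $4q/W$. Thus

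$$
\Pr[Z_p,Z_p'\text{ are distinct nodes}]\le2q/\Lambda+12q/W\le1/(25q^2).
$$

Let $\pi_z=\Pr[Z_p=z\mid\mathcal F_{s'}]$ and $\pi=\sum_z\pi_z$, and let $\hat z$ maximize $\pi_z$. The conditional probability of two distinct nodes is $\pi^2-\sum_z\pi_z^2\ge(\pi-\pi_{\hat z})^2$. The Cauchy–Schwarz inequality now proves the claim.

**Binary search.** We work on the instance produced from $\mathcal O_\omega=\mathcal O_{\omega,\omega}$. Start with $p^-=-1$ and $p^+=2^m-1$. No node can cover $2^m-1$, so $Z_{p^+}=\bot$.

At each step, let $p$ be the midpoint, obtain $\hat z$ from the claim, and simulate its test for $p$ as in Lemma 3.3. Set $p^-=p$ if the test accepts, and $p^+=p$ otherwise. After $k$ steps, the search is $\mathcal F_{k(\Lambda+2q)}$-measurable. After $m$ steps, $p^+=p^-+1$, and only rows up to $102q^4$ have been used.

In each step, the following three statements hold except with probability $1/(5q)+4q/W$:

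- $Z_p\in\{\bot,\hat z\}$;
- the simulated test agrees with the true test;
- if $Z_p\ne\bot$, its test accepts on $\mathcal O_\omega$.

Consequently, with probability at least $3/4$, the search ends with $Z_{p^+}=\bot$, and either $p^-=-1$ or the last accepted node $z$ covers $p^-$.

Let $z'$ be the successor of $z$, or $0^m$ if $p^-=-1$. Compute $z'$, test $z$ (if it exists) and $z'$ for $p^+$, and run the decoder on $z'$. Counting the decoder's output, this takes at most $7q$ queries. By Lemma 3.3, except with probability $7q/W$, none of them hits the chain in a row at least $t$.

With positive probability all these events hold. The decoder then fails, so $z'$ is not a solution and has an outgoing edge. If $V(z')>p^+$, then $z$ covers $p^+$. Otherwise $V(z')=p^+$, and $z'$ covers it. The accepting test runs identically on the truncated oracle and avoids $(t,\omega_t)$. This contradicts $Z_{p^+}=\bot$. ∎
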